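\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Jcal}{\mathcal{J}}

\title{Optimal Inexact Gradient Projection Methods and the Cost of Projections in Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much work must be spent on projections when a smooth nonconvex function is minimized over a convex set. Let the objective be $L$-Lipschitz differentiable and $\rho$-weakly convex with initial gap $\Delta$, and let the set be described by a self-concordant barrier with parameter $\vartheta$. We propose an inexact primal-dual gradient projection method that reaches a small optimality residual $\eps$ with $O(\sqrt{L\rho}\,\Delta/\eps^2)$ gradient evaluations and $O(\sqrt\vartheta\,\rho\Delta/\eps^2)$ barrier evaluations in total. We prove that both counts are optimal, up to absolute constants, among all randomized algorithms in high dimension. The cost of a projection, averaged over an optimal run, is therefore of order $\sqrt{\vartheta\rho/L}$. We also show that the $O(L\Delta/(\gamma\eps^2))$ bound of Zhang, Wang, Wang and Yang, for projections stopped at a duality-gap ratio $\gamma$, cannot be improved by any outer algorithm.
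\end{abstract}

\noindent\textbf{Keywords:} Inexact optimization, gradient projection methods, self-concordant barriers, weakly convex functions, lower complexity bounds.

\section{Introduction}

This paper is concerned with the total cost of minimizing a smooth, possibly nonconvex function over a convex set whose projection is not available in closed form. Such problems arise in statistics, signal processing and control whenever a nonlinear loss is combined with polyhedral, conic or semidefinite constraints.

The Gradient Projection Method (GPM) needs one gradient and one projection per iteration, and on a complicated set the projection dominates the cost. Inexact variants therefore stop the projection solver early. Birgin et al.~\cite{birgin} accept a fixed fraction of the optimal decrease in the subproblem, while Patrascu and Necoara~\cite{patrascu} prescribe decreasing tolerances. Zhang et al.~\cite{zhang} accept a primal-dual pair once a computable ratio built from the duality gap reaches a threshold $\gamma$; related tests appear in \cite{bonettini,leewright}. For an $L$-Lipschitz differentiable objective with initial gap $\Delta$, the method of \cite{zhang} reaches residual $\eps$ in $O(L\Delta/(\gamma\eps^2))$ iterations.

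The purpose of these methods is to reduce the total work of the projection solver. In \cite{zhang} this reduction is observed numerically, but the theorems count only outer iterations. Total bounds are known for convex objectives, for instance under a quadratic growth condition \cite{liwang}. For nonconvex objectives the basic question remains: \emph{how much projection work can be saved by inexactness and warm starts, and how much is unavoidable?}

To answer it for general sets we need a unit of work. We use one evaluation of a self-concordant barrier and its derivatives. With barrier parameter $\vartheta$, a path-following method computes one projection in $O(\sqrt\vartheta)$ such evaluations, up to a logarithm \cite{nesterov}. We measure nonconvexity by a number $\rho\in(0,L]$ such that $f+\frac\rho2\|\cdot\|^2$ is convex. The choice $\rho=L$ is always valid.

Accelerated proximal point methods need about $\sqrt{L\rho}\,\Delta/\eps^2$ iterations on this class \cite{carmonacc,kong}. Solving each projection by path following multiplies this number by $\sqrt\vartheta$ and a logarithm. Reversing the two loops, with proximal path following \cite{trandinh} outside and a gradient method inside, moves the same product to the gradient count. Dvurechensky and Staudigl~\cite{dvurechensky} give a barrier method for nonconvex problems whose bound is proportional to $\vartheta^2/\eps^2$, under a different smoothness assumption and for a different residual. Gatmiry and Mhammedi~\cite{gatmiry} reuse barrier Hessians in online convex optimization, but evaluate the barrier gradient in every round. Lower bounds are known for unconstrained problems \cite{carmonlb,zhougu}, for affine constraints \cite{liulinxu}, and for convex problems with exact or weak proximal oracles \cite{woodworth,garber}. They do not address the cost of a barrier in our setting.

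The contributions of this paper are as follows.
\begin{itemize}
\item We propose an inexact GPM that replaces the product by two separate counts (Theorem~\ref{t.upper}). When $\rho\Delta/\eps^2\ge1+\log_2(L/\rho)$, it uses
\[
O\Big(\frac{\sqrt{L\rho}\,\Delta}{\eps^2}\Big)\ \text{gradients}
\qquad\text{and}\qquad
O\Big(\frac{\sqrt{\vartheta}\,\rho\Delta}{\eps^2}\Big)\ \text{barrier evaluations}.
\]
All iterates are strictly feasible. The bounds contain no logarithmic factor, diameter or condition number of the set.

\item We prove that both counts are optimal for randomized algorithms (Theorem~\ref{t.lower}). The barrier bound holds regardless of the budget for evaluating the objective, even at infeasible points. The ratio of the two counts is $\sqrt{\vartheta\rho/L}$. Thus $O(1)$ barrier evaluations per gradient step suffice exactly when $\rho=O(L/\vartheta)$, while for $\rho=L$ every step costs order $\sqrt\vartheta$ on average.

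\item We prove that any method that accesses the set only through a solver obeying the criterion of \cite{zhang} must call it at least of order $(\sqrt{L/\rho}+1/\gamma)\rho\Delta/\eps^2$ times. For $\rho=L$, the method of \cite{zhang} is therefore optimal in all its parameters. For $\rho\ll L$, our saving cannot be obtained by computing fewer exact projections.
\end{itemize}

Several ingredients are adapted from earlier work. Our outer loop is a proximal point scheme as in \cite{carmonacc,kong}. Acceleration comes from averaging with optimistic gradients \cite{cutkosky,joulani}, and the barrier acts as a discrete Hessian-driven damping \cite{attouch}. Counting Newton steps by a path length follows \cite{nesterovtodd}. The lower bounds use randomly rotated chains \cite{carmonlb,woodworth}, and convex chains were inserted into nonconvex ones in \cite{litian,liulinxu}. The main new difficulty is that barrier parameters add up under products of sets. We overcome it by placing arbitrarily many hard convex pieces in one set of fixed parameter, and by designing an objective that visits them one at a time.

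\subsection{Organization}
Notation and standard facts on barriers are collected below. The method is described in \S\ref{s.alg} and analysed in \S\ref{s.ca}. The lower bounds are proved in \S\ref{s.lb}. We specialize the method to polyhedra in \S\ref{s.poly} and conclude in \S\ref{s.c}.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $\Ball(r)$ for the closed ball of radius $r$ about the origin, $t_+=\max\{t,0\}$ for a real number $t$, and $\|d\|_H=\la Hd,d\ra^{1/2}$. For a closed convex set $\Omega\subset\R^n$, the indicator, support function, normal cone and projection are $\delta_\Omega$, $\delta^*_\Omega$, $\mathcal N(\cdot|\Omega)$ and $\Pcal_\Omega$.

A \emph{$\vartheta$-self-concordant barrier} for $\Omega$, with $\vartheta\ge1$, is a $C^3$ function $\phi$ on $\operatorname{int}\Omega$ that has positive definite Hessian, tends to $+\infty$ at the boundary, and satisfies
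\[
|D^3\phi(x)[d,d,d]|\le2\|d\|_x^3,\qquad \|\nabla\phi(x)\|_x^*\le\sqrt\vartheta .
\]
Here $\|d\|_x=\|d\|_{\nabla^2\phi(x)}$, and $\|\cdot\|_x^*$ is the dual norm. A \emph{barrier call} evaluates $\nabla\phi$ and $\nabla^2\phi$ at one point. We use the following facts \cite[Chapter~5]{nesterov}, valid for $x\in\operatorname{int}\Omega$.
\begin{itemize}
\item[(B1)] If $t=\|y-x\|_x<1$, then $y\in\operatorname{int}\Omega$, $\|\cdot\|_y^*\le\|\cdot\|_x^*/(1-t)$, and
\[\|\nabla\phi(y)-\nabla\phi(x)-\nabla^2\phi(x)(y-x)\|_x^*\le t^2/(1-t).\]
\item[(B2)] $\la\nabla\phi(x),y-x\ra\le\vartheta$ for all $y\in\Omega$.
\item[(B3)] If $t=\|u-\nabla\phi(x)\|_x^*<1$, then $u=\nabla\phi(\hat x)$ for some $\hat x\in\operatorname{int}\Omega$ with $\|\hat x-x\|_x\le t/(1-t)$.
\end{itemize}

\section{Algorithm Description}\label{s.alg}

In this section, we state the problem and describe first the projection solver and then the outer method. We consider
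\begin{equation}\tag{NLO}\label{f.prob}
\min_{x\in\R^n}\ f(x)\quad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $\Omega$ has a $\vartheta$-self-concordant barrier $\phi$. A point $x\in\Omega$ is \emph{$\eps$-stationary} if
\[
L\,\big\|x-\Pcal_\Omega\big(x-\nabla f(x)/L\big)\big\|\le\eps .
\]
The left side is $L\sqrt{E(x;1/L)}$, where $E$ is the optimality residual of \cite{zhang}.

The problem of projecting $v$ onto $\Omega$ has the primal and dual objectives
\[
p(z)=\tfrac12\|z-v\|^2+\delta_\Omega(z),\qquad
q(u)=\tfrac12\|v\|^2-\tfrac12\|u-v\|^2-\delta_\Omega^*(u).
\]
Given the current point $x\in\Omega$ and $\gamma\in(0,1]$, the criterion of \cite{zhang}, with its relaxation parameter set to zero, accepts a pair $(z,u)$ if
\begin{equation}\label{f.ratio}
z\in\Omega\quad\text{and}\quad p(x)-p(z)\ge\gamma\,\big(p(x)-q(u)\big).
\end{equation}
We return to \eqref{f.ratio} in \S\ref{s.lb}.

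Our solver also produces a primal-dual pair, and it carries this pair from one subproblem to the next. Given $v$ and a weight $\eta>0$, it moves its pair $(x,u)$ until
\begin{equation}\label{f.crit}
\boxed{\;x+\eta u=v\quad\text{and}\quad\|u-\nabla\phi(x)\|_x^*\le\tfrac1{16}.\;}
\end{equation}
Besides $(x,u)$, the solver stores the point $\bar x$ of the last barrier call, the matrix $H=\nabla^2\phi(\bar x)$, the residual $r$ found at that call, and the length $s$ travelled since then. Initially $x=\bar x=x_0$, $u=\nabla\phi(x_0)$, $r=0$ and $s=0$.

\begin{algorithm}[H]
\caption{Inexact projection of $v$ with weight $\eta$}\label{a.proj}
\begin{algorithmic}[1]
\STATE Set $w=v-x-\eta u$ and $t=0$.
\REPEAT
\STATE Find $(d,e)$ with $d+\eta e=w$ and $e=Hd-5\|d\|_H\,r$.
\STATE Let $\alpha$ be the largest number in $[0,1-t]$ with $s+\alpha\|d\|_H\le1/5$.
\STATE Set $x\gets x+\alpha d$, $u\gets u+\alpha e$, $s\gets s+\alpha\|d\|_H$, $t\gets t+\alpha$.
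\STATE If $s=1/5$, call the barrier and set $\bar x\gets x$, $H\gets\nabla^2\phi(x)$, $r\gets u-\nabla\phi(x)$, $s\gets0$.
\UNTIL{$t=1$.}
\end{algorithmic}
\end{algorithm}

Three features of this solver should be noted.
\begin{itemize}
\item Line 3 requires two solves with $I+\eta H$ and one scalar quadratic equation. The matrix changes only after a barrier call or a change of $\eta$.
\item Define the \emph{length} of a pass through the loop as $\alpha\|d\|_H$, and the length of any part of the run as the sum over its passes. A run of total length $\ell$ makes at most $1+5\ell$ barrier calls, however many projections it contains.
\item The residual $r$ is removed gradually, in proportion to the length travelled. This keeps $\la e,d\ra$ nonnegative even on very short passes.
\end{itemize}

We now describe the outer method. For a center $c\in\Omega$, let
\[
F_c(x)=f(x)+\tfrac{3\rho}2\|x-c\|^2,\qquad g(x)=\nabla F_c(x)-\rho x,\qquad \tau=\tfrac13\sqrt{\rho/L}.
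\]
The method keeps an auxiliary point $z\in\R^n$ and a barrier weight $\mu>0$. One \emph{step} sets $\eta=\tau\mu/\rho$ and replaces $(x,u,z)$ by $(x^+,u^+,z^+)$, where
\begin{equation}\label{f.step}
\begin{aligned}
v&=(1-\tau)(x+\tau z+\eta u)-\tfrac{\tau^2}{\rho}\,g(x),\\
(x^+,u^+)&=\text{the output of Algorithm~\ref{a.proj} for $(v,\eta)$},\\
z^+&=x+\tfrac1\tau(x^+-x)-\tfrac\tau\rho\big(g(x^+)-g(x)\big).
\end{aligned}
\end{equation}
This is a gradient projection step with stepsize $\tau^2/\rho=1/(9L)$, whose momentum includes the previous dual solution $\eta u$. It needs one new gradient. An \emph{epoch} consists of $T=\lceil5/\tau\rceil$ steps with $c$ and $\mu$ fixed.

\begin{algorithm}[H]
\caption{Inexact GPM with primal-dual momentum}\label{a.main}
\begin{algorithmic}[1]
\STATE Set $\kappa=\eps^2/(100\rho)$, $\mu=\kappa/(30\vartheta)$, $\Gamma=2\Delta$ and $c=z=x_0$.
\WHILE{$\Gamma>\kappa$}
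\STATE Run an epoch. Set $\Gamma\gets\Gamma/50+9\rho\|x-c\|^2$, and then $c\gets x$.
\ENDWHILE
\FOR{$j=1,\dots,\lceil\log_2(L/\rho)\rceil$}
\STATE Run an epoch, and then set $\mu\gets\mu/2$.
\ENDFOR
\STATE Output $x$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{s.ca}

In this section, we bound the gradient evaluations and barrier calls of Algorithm~\ref{a.main} under the following assumption.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] $\nabla f$ is $L$-Lipschitz on $\R^n$, and $f+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$.
\item[(ii)] $x_0\in\operatorname{int}\Omega$, $f(x_0)-\inf_\Omega f\le\Delta$, and $0<\eps\le\sqrt{\rho\Delta}$.
\item[(iii)] $\|\nabla\phi(x_0)\|\le\rho\vartheta/\eps$.
\end{enumerate}
\end{assumption}

Condition (iii) holds at the analytic center. By (B2) it also holds if $x_0+\Ball(\eps/\rho)\subset\Omega$, hence at every interior point once $\eps$ is small.

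\subsection{Progress of the inner and outer iterations}

We first show that the length of a projection is controlled by its initial and final pairs alone.

\begin{lemma}\label{l.inner}
Algorithm~\ref{a.proj} is well defined and terminates with \eqref{f.crit}. At all times, $x\in\operatorname{int}\Omega$ and
\begin{equation}\label{f.gap}
\la u,y-x\ra\le2\vartheta\qquad\text{for all }y\in\Omega.
\end{equation}
If a projection of length $\ell$ takes $(x,u)$ to $(x^+,u^+)$, then
\begin{equation}\label{f.length}
\la u^+-u,\,x^+-x\ra\ge\tfrac23\,\ell^2 .
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on the passes that
\begin{equation}\label{f.inv}
\|x-\bar x\|_H\le s,\qquad u=\nabla\phi(\bar x)+H(x-\bar x)+(1-5s)r,\qquad\|r\|_{H^{-1}}\le\tfrac1{16}.
\end{equation}
This is true initially. Assume it at the start of a pass. Line 3 asks for $d=(I+\eta H)^{-1}(w+5\eta\lambda r)$ with $\lambda=\|d\|_H$. Since $\|\eta(I+\eta H)^{-1}r\|_H\le\|r\|_{H^{-1}}$, the map $\lambda\mapsto\|d\|_H$ is a contraction of $[0,\infty)$ with factor $5/16$. Hence line 3 has a unique solution.

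Line 5 preserves \eqref{f.inv}. Since $s\le1/5$, fact (B1) gives $x\in\operatorname{int}\Omega$ and
\[
\|u-\nabla\phi(x)\|_x^*\le\frac1{1-s}\Big(\frac{1-5s}{16}+\frac{s^2}{1-s}\Big)
\le\frac1{1-s}\Big(\frac{1-5s}{16}+\frac s4\Big)=\frac1{16}.
\]
So line 6 preserves \eqref{f.inv} as well. With $\hat x$ from (B3), fact (B2) now yields
\[
\la u,y-x\ra=\la\nabla\phi(\hat x),y-\hat x\ra+\la u,\hat x-x\ra\le\vartheta+\tfrac1{15}\big(\sqrt\vartheta+\tfrac1{16}\big)\le2\vartheta .
\]

In every pass,
\begin{equation}\label{f.ed}
\tfrac23\|d\|_H^2\le\big(1-\tfrac5{16}\big)\|d\|_H^2\le\la e,d\ra\le\frac{\|w\|^2}{4\eta}.
\end{equation}
Each pass other than the first and the last has $\alpha\|d\|_H=1/5$, so its $\alpha$ is bounded away from zero. The loop therefore ends. Index its passes by $j$. Since $\sum_j\alpha_j=1$, we have $(x^+-x)+\eta(u^+-u)=w$, which gives $x^++\eta u^+=v$. Finally, Jensen's inequality, used twice, and \eqref{f.ed} give
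\begin{align*}
\eta\la u^+-u,x^+-x\ra&=\la w,x^+-x\ra-\|x^+-x\|^2
\ge\sum_j\alpha_j\big(\la w,d_j\ra-\|d_j\|^2\big)\\
&=\eta\sum_j\alpha_j\la e_j,d_j\ra
\ge\tfrac23\eta\Big(\sum_j\alpha_j\|d_j\|_{H_j}\Big)^2.\qedhere
\end{align*}
\end{proof}

In particular, the output has duality gap $p(x)-q(\eta u)=\delta_\Omega^*(\eta u)-\la\eta u,x\ra\le2\eta\vartheta$.

To measure the progress of the outer method, define for the current $(x,u,z,c,\mu)$
\[
W(y)=F_c(x)-F_c(y)+\mu\la u,x-y\ra+\tfrac\rho2\|z-y\|^2,\qquad V=\max_{y\in\Omega}W(y).
\]
As $F_c$ is $2\rho$-strongly convex, $W$ is $\rho$-strongly concave. The maximum is thus attained, and $V\ge W(x)\ge0$. The next lemma shows that the decrease of $V$ pays for the squared length with the large weight $\mu/\tau$.

\begin{lemma}\label{l.step}
A step \eqref{f.step} of length $\ell$ satisfies $V^++\frac{4\mu}{9\tau}\ell^2\le(1-\tau)V$.
\end{lemma}

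\begin{proof}
Write $g=g(x)$, $g^+=g(x^+)$ and $\xi=x+(x^+-x)/\tau$. From \eqref{f.step} and $x^++\eta u^+=v$ we obtain
\begin{equation}\label{f.id}
\tau g^+=(1-\tau)(\rho z+\mu u)-(\rho z^++\mu u^+).
\end{equation}
The function $\tilde F=F_c-\frac\rho2\|\cdot\|^2$ is convex, and its gradient $g(\cdot)$ is $3L$-Lipschitz. Hence, for every $y$,
\[
\tilde F(y)\ge\tilde F(x^+)+\la g^+,y-x^+\ra,\qquad
\tilde F(x)\ge\tilde F(x^+)+\la g^+,x-x^+\ra+\tfrac1{6L}\|g^+-g\|^2 .
\]
Combine these with weights $\tau$ and $1-\tau$, and use $\|x^+\|^2\le(1-\tau)\|x\|^2+\tau\|\xi\|^2$. This gives
\begin{equation}\label{f.conv}
F_c(x^+)-(1-\tau)F_c(x)-\tau\tilde F(y)\le\tau\la g^+,\xi-y\ra+\tfrac{\tau\rho}2\|\xi\|^2-\tfrac{1-\tau}{6L}\|g^+-g\|^2 .
\end{equation}
Next, expand
\[
W(y)=F_c(x)-\tilde F(y)+\mu\la u,x\ra+\tfrac\rho2\|z\|^2-\la\rho z+\mu u,y\ra .
\]
In $W^+(y)-(1-\tau)W(y)$, apply \eqref{f.conv} and substitute \eqref{f.id} for $\tau g^+$. The terms in $y$ cancel, and we are left with
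\begin{align*}
W^+(y)-(1-\tau)W(y)\le{}&\mu\la u^+,x^+-\xi\ra-(1-\tau)\mu\la u,x-\xi\ra\\
&+\tfrac\rho2\|z^+-\xi\|^2-\tfrac{(1-\tau)\rho}2\|z-\xi\|^2-\tfrac{1-\tau}{6L}\|g^+-g\|^2 .
\end{align*}
The second line is nonpositive, because $\frac\rho2\|z^+-\xi\|^2=\frac1{18L}\|g^+-g\|^2$ and $\tau\le1/3$. The right side of the first line equals $-\mu\frac{1-\tau}\tau\la u^+-u,x^+-x\ra$, which is at most $-\frac{4\mu}{9\tau}\ell^2$ by \eqref{f.length}. Maximizing over $y\in\Omega$ completes the proof.
\end{proof}

\begin{lemma}\label{l.epoch}
The following statements hold.
\begin{enumerate}
\item[(i)] An epoch that starts with value $V$ ends with a value at most $V/100$, and has length at most $\sqrt{12V/\mu}$.
\item[(ii)] Replacing $c$ by $c'$ changes $V$ to at most $2V+9\rho\|c'-c\|^2$.
\item[(iii)] Replacing $\mu$ by $\mu/2$ changes $V$ to at most $V+\mu\vartheta$.
\item[(iv)] $F_c(x)-F_c(y)\le V+2\mu\vartheta$ for all $y\in\Omega$.
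\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $(1-\tau)^T\le e^{-5}<1/100$. Summing Lemma~\ref{l.step} gives $\sum\ell^2\le9\tau V/(4\mu)$. Since $\tau T\le16/3$, the Cauchy--Schwarz inequality yields $(\sum\ell)^2\le12V/\mu$.

For (ii), let $\bar y$ maximize $W$ on $\Omega$, so that $W(y)\le V-\frac\rho2\|y-\bar y\|^2$ on $\Omega$. Taking $y=x$ shows $\frac\rho2\|x-\bar y\|^2\le V$. Therefore $W(y)\le2V-\frac\rho4\|y-x\|^2$ on $\Omega$. The change of center adds $3\rho\la c'-c,y-x\ra$ to $W(y)$, and (ii) follows by maximizing over $y$.

Statements (iii) and (iv) follow directly from \eqref{f.gap}.
\end{proof}

\subsection{Worst-case complexity analysis}

We are now in a position to prove the upper bounds.

\begin{theorem}\label{t.upper}
Suppose Assumption~\ref{ass} holds, and let
\[
\Jcal=1600\,\rho\Delta/\eps^2+\lceil\log_2(L/\rho)\rceil .
\]
Algorithm~\ref{a.main} outputs an $\eps$-stationary point of \eqref{f.prob}. It makes at most $1+16\sqrt{L/\rho}\,\Jcal$ gradient evaluations and at most $1+95\sqrt\vartheta\,\Jcal$ barrier calls, all at interior points of $\Omega$.
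\end{theorem}

\begin{proof}
Initially $W(y)=f(x_0)-f(y)+\mu\la\nabla\phi(x_0),x_0-y\ra-\rho\|x_0-y\|^2$. Assumption~\ref{ass} gives
\[
V\le\Delta+\mu^2\|\nabla\phi(x_0)\|^2/(4\rho)\le2\Delta .
\]
Let $c_j$ and $\Gamma_j$ be the values after $j$ rounds of the first loop, and put $D_j=\rho\|c_j-c_{j-1}\|^2$. By Lemma~\ref{l.epoch}(i)--(ii) and induction, $V\le\Gamma_j$ after $j$ rounds. At the end of epoch $j$, Lemma~\ref{l.epoch}(iv) with $y=c_{j-1}$ gives
\begin{equation}\label{f.desc}
\tfrac32D_j\le f(c_{j-1})-f(c_j)+\Gamma_{j-1}/100+\kappa/15 .
\end{equation}

Suppose the first loop runs at least $J$ rounds, and let $S=\sum_{j<J}\Gamma_j$, so that $S\ge\kappa J$. Summing \eqref{f.desc} gives
\[
9\sum_{j\le J}D_j\le6\Delta+0.06\,S+0.4\,\kappa J\le6\Delta+0.46\,S .
\]
The update of $\Gamma$ gives $S\le2\Delta+0.02\,S+9\sum_{j\le J}D_j$. Hence $S\le16\Delta$ and $J\le16\Delta/\kappa=1600\rho\Delta/\eps^2$. So the first loop ends. Taking $J$ to be its number of rounds, its length is at most
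\[
\sum_{j<J}\sqrt{12\Gamma_j/\mu}\le\sqrt{12JS/\mu}\le19\sqrt\vartheta\cdot16\Delta/\kappa .
\]

The second loop starts with $V\le\kappa=30\mu\vartheta$. By Lemma~\ref{l.epoch}(i) and (iii), every round preserves the inequality $V\le30\mu\vartheta$ and has length at most $\sqrt{360\vartheta}\le19\sqrt\vartheta$. The whole run thus has at most $\Jcal$ epochs and length at most $19\sqrt\vartheta\Jcal$. Since $T\le16\sqrt{L/\rho}$, both counts follow.

It remains to bound the residual of the output $x$. Let $c$ be the final center, $F^*=\min_\Omega F_c$ and $\kappa'=16\kappa/15$. Lemma~\ref{l.epoch}(iv), applied before and after the second loop, gives
\[
F_c(c)-F^*\le\kappa',\qquad F_c(x)-F^*\le\kappa'\rho/L .
\]
By strong convexity, $\|x-c\|\le2\sqrt{\kappa'/\rho}$, so $\|\nabla F_c(x)-\nabla f(x)\|\le6\sqrt{\rho\kappa'}$. Let $d=\Pcal_\Omega(x-\nabla F_c(x)/L)-x$, which satisfies $\la\nabla F_c(x),d\ra\le-L\|d\|^2$. As $\nabla F_c$ is $4L$-Lipschitz,
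\[
F^*\le F_c(x+d/4)\le F_c(x)-\tfrac L8\|d\|^2 .
\]
Thus $L\|d\|\le\sqrt{8\rho\kappa'}$. Since $\Pcal_\Omega$ is nonexpansive, the residual at $x$ is at most $(6+\sqrt8)\sqrt{\rho\kappa'}\le10\sqrt{\rho\kappa}=\eps$.
\end{proof}

\section{Lower Complexity Bounds}\label{s.lb}

In this section, we show that Theorem~\ref{t.upper} cannot be improved. An algorithm may be randomized, knows all parameters, and may query any point of $\R^n$. There are three kinds of calls.
\begin{itemize}
\item An \emph{objective call} returns the value of $f$ and all derivatives that exist at the point.
\item A \emph{barrier call} now returns the same information for $\phi$, or reports that the point is not in $\operatorname{int}\Omega$.
\item A \emph{projection call} takes $(x,v)$ and returns a pair satisfying \eqref{f.ratio}, or reports that $x\notin\Omega$. The solver that chooses the pair is part of the instance and may keep a state.
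\end{itemize}
We say that $M$ calls of a given kind are \emph{necessary} if the following holds for every integer $Q$. There is a distribution of instances, in a dimension depending on $Q$, on which every algorithm that makes at most $Q$ calls in total, and fewer than $M$ of the given kind, outputs an $\eps$-stationary point with probability at most $1/2$.

\begin{theorem}\label{t.lower}
There is an absolute constant $C$ with the following property. Let $0<\rho\le L$ and $\rho\Delta/\eps^2\ge C$, and consider instances with compact $\Omega$ that satisfy Assumption~\ref{ass}(i)--(ii).
\begin{enumerate}
\item[(i)] Let $\vartheta\ge C$. If $\Omega$ is accessed through a $\vartheta$-self-concordant barrier, then $\sqrt\vartheta\,\rho\Delta/(C\eps^2)$ barrier calls are necessary, even when $\nabla\phi(x_0)=0$.
\item[(ii)] Even when $\Omega$ is a known product of two balls centered at $x_0$, $\sqrt{L\rho}\,\Delta/(C\eps^2)$ objective calls are necessary.
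\item[(iii)] Let $\gamma\in(0,1]$. If $\Omega$ is accessed through projection calls, then $(\sqrt{L/\rho}+1/\gamma)\,\rho\Delta/(C\eps^2)$ of them are necessary.
\end{enumerate}
\end{theorem}

The hard instances consist of $K$ \emph{locks}. A lock is a row of hidden coordinates in which raising the first one drags up the last. When the last one is raised, the objective turns on a \emph{switch}. The switch releases this lock and starts pushing on the next one.

\subsection{An objective that opens the locks in order}

Fix integers $K,N\ge1$, a scale $\Lambda\ge1$ and a large integer $n_0$. Write $x=(x^1,x^2,x^3)$ with each block in $\R^{n_0}$. In the three blocks, draw independent uniformly random orthonormal families of $2K$, $K(N-1)$ and $K$ vectors. They define the following \emph{coordinates}, for $1\le k\le K$:
\begin{itemize}
\item $a_k$ and $b_k$ are the inner products of $x^1$ with the first family;
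\item $y_{k,i}$, $1\le i<N$, are $\Lambda$ times the inner products of $x^2$ with the second family;
\item the switches $s_k$ are the inner products of $x^3$ with the third family.
\end{itemize}
Put $y_{k,0}=a_k$ and $y_{k,N}=b_k$. For $1\le i\le N$, the pair $(y_{k,i-1},y_{k,i})$ is the $i$th \emph{link} of lock $k$. Let $z^k$ be the point $(x^1,x^2)$ in the span of the families with $y_{k,0}=\dots=y_{k,N}=5$ and all other coordinates zero.

Fix a nondecreasing $C^\infty$ function $\sigma$ with $\sigma=0$ on $(-\infty,2]$, $\sigma=1$ on $[3,\infty)$ and $\sigma'\le2$. Define
\[
\Psi(t)=\int_t^\infty\big(1-\sigma(|r|)\big)\,dr,\qquad
U(t)=\int_t^\infty\sigma(|r|+1)\big(1-\sigma(r-1)\big)\,dr .
\]
Both are nonnegative and nonincreasing. We have $\Psi\le6$, $\Psi'=-1$ on $[-2,2]$, and $\Psi'=0$ outside $[-3,3]$. Also $U'=0$ on $[-1,1]\cup[4,\infty)$ and $U'=-1$ on $(-\infty,-2]\cup[2,3]$. With $s_0=3$ and $s_{K+1}=0$, let
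\begin{equation}\label{f.f0}
f_0=\sum_{k=1}^K\Big\{4000\,U(s_k)+\big[\sigma(s_{k+1})+\sigma(b_k)\big]\Psi(s_k)
+300\,\sigma(s_{k-1})\big[1-\sigma(s_k)\big]\Psi(a_k/5)\Big\}.
\end{equation}
Each summand has bounded first and second derivatives, and each coordinate occurs in at most three summands. Hence $\nabla f_0$ is Lipschitz with an absolute constant, and $\|\nabla f_0\|=O(\sqrt K)$. Moreover $f_0\ge0$ and $f_0(0)=O(K)$.

The following lemma does not depend on how the locks are built.

\begin{lemma}\label{l.stat}
Let $\Hcal$ be a closed convex function of $(x^1,x^2)$ with domain in $\Ball(10)$ such that, for every $k$,
\begin{equation}\label{f.lock}
\Hcal(z^k)=0\quad\text{and}\quad\Hcal\ge300\,(a_k-b_k-1)_+^2 .
\end{equation}
Let $x^3\in\Ball(8\sqrt K)$. If the set $\nabla f_0(x)+\partial\Hcal(x^1,x^2)\times\mathcal N(x^3|\Ball(8\sqrt K))$ contains a vector of norm at most $1/4$, then $s_K>3$.
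\end{lemma}

\begin{proof}
Let $G$ be the third block of $\nabla f_0(x)$. Then $\|G+\lambda x^3\|\le1/4$ for some $\lambda\ge0$, with $\lambda=0$ unless $\|x^3\|=8\sqrt K$. Obtain $\hat x$ from $x^3$ by deleting its components along the switches with $|s_k|<4$. Since $s_k\,\partial f_0/\partial s_k\ge0$ whenever $|s_k|\ge4$, we have $\la G,\hat x\ra\ge0$. Taking the inner product of $G+\lambda x^3$ with $\hat x$ gives $\lambda\|\hat x\|\le1/4$. If $\lambda>0$, then $\|\hat x\|\ge\|x^3\|/2$. In either case $\|G\|\le3/4$.

In $\partial f_0/\partial s_k$, the terms containing $\sigma'(s_k)$ sum to at most $2(6+1800)=3612$, and the other terms are nonpositive. So $\partial f_0/\partial s_k\le-388$ if $s_k\le-2$ or $2\le s_k\le3$. Consequently, each switch is either \emph{off}, meaning $|s_k|<2$, or \emph{on}, meaning $s_k>3$. If $s_k$ is off, then
\[
-\tfrac34\le\partial f_0/\partial s_k\le-\sigma(s_{k+1})-\sigma(b_k),
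\]
so $s_{k+1}$ is off and $b_k<3$.

Suppose that $s_K$ is off, and let $k$ be the first index that is off. Then $\partial f_0/\partial a_k=-60$, because $|a_k|\le10$, and $\partial f_0/\partial a_j=0$ for $j\ne k$. Each $\partial f_0/\partial b_j$ lies in $[0,12]$ and vanishes unless $2<b_j<3$. Take the inner product of the first two blocks of the given vector with $z^k-(x^1,x^2)$, which has norm at most $20$. The subgradient inequality, \eqref{f.lock} and $b_k<3$ give
\[
-5\le-60(5-a_k)+36-300(a_k-4)_+^2\le-21,
\]
a contradiction.
\end{proof}

\subsection{Many locks in one barrier}

We next build $K$ locks of $N$ links whose barrier parameter is $O(N^2)$, independently of $K$. The locks share one budget, which suffices because only one of them needs to be open at a time.

Let $h$ be the even function with $h(0)=0$ and $h''(t)=\big(1+\int_0^{|t|}\sigma\big)^{-2}$. Then
\[
h(t)=t^2/2\ \text{ on }[-2,2],\qquad |t|-\tfrac12\le h(t)\le4|t|,\qquad h\ge0,\qquad|h'''|\le2(h'')^{3/2}.
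\]
Let $\omega(t)=-t-\ln(1-t)\ge0$, with $\omega(t)=+\infty$ for $t\ge1$. Let $\chi(t)=1-\sigma(|t|+1)$, which equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. For $C_1\ge8$, the function
\[
\pi(r,t)=\chi(r)\chi(t)\,\omega\big((r-t)/C_1\big),
\]
extended by zero outside $[-2,2]^2$, is smooth. Its second and third derivatives are $O(C_1^{-2})$. Fix an absolute constant $C_1\ge8$ for which they have operator norm at most $1/8$.

Put $m=C_1N$ and $B=32m^2$, and define
\begin{equation}\label{f.psi}
\begin{aligned}
\psi(x^1,x^2)={}&\tfrac{m^2}2\|x^1\|^2+\tfrac{m^2\Lambda^2}2\|x^2\|^2+\sum_{k}\sum_{i=1}^{N-1}\Big[h(my_{k,i})-\tfrac12(my_{k,i})^2\Big]\\
&+\sum_k\sum_{i=1}^N\big[1-\chi(my_{k,i-1})\chi(my_{k,i})\big]\,\omega\big(N(y_{k,i-1}-y_{k,i})\big).
\end{aligned}
\end{equation}
The passage from a self-concordant function to a barrier for its sublevel set, used below, is known \cite[\S5.1]{nesterov}. We include the calculation.

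\begin{lemma}\label{l.barrier}
There is $\Lambda$, depending only on $K$ and $N$, such that $\Omega_1=\{\psi\le B\}$ lies in $\Ball(10)$ and $\Hcal=\delta_{\Omega_1}$ satisfies \eqref{f.lock}. The function $-9B\ln(B-\psi)$ is a $9B$-self-concordant barrier for $\Omega_1$ and is minimized at the origin.
\end{lemma}

\begin{proof}
Let $x^2_\perp$ be the part of $x^2$ orthogonal to the second family. The first line of \eqref{f.psi} equals
\[
\tfrac{m^2}2\|x^1\|^2+\tfrac{m^2\Lambda^2}2\|x^2_\perp\|^2+\sum_k\sum_{i=1}^{N-1}h(my_{k,i}).
\]
Hence $\psi\ge0=\psi(0)$. On $\Omega_1$ we have $\|x^1\|\le8$, and $\Lambda\|x^2\|$ is bounded in terms of $K$ and $N$. So $\Omega_1\subset\Ball(10)$ for large $\Lambda$. Where $\psi$ is finite, every link has $y_{k,i-1}-y_{k,i}<1/N$, and thus $a_k-b_k<1$. At $z^k$ all link terms vanish, so $\psi(z^k)\le25m^2+20mN<B$. This proves \eqref{f.lock}.

Let $\psi_0$ be \eqref{f.psi} with $\chi$ replaced by zero. It is a sum of self-concordant functions, and
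\[
\psi=\psi_0-\sum_{k,i}\pi(my_{k,i-1},my_{k,i}).
\]
Fix a point and a direction, and denote derivatives along that direction by primes. Then $|\psi_0'''|\le2(\psi_0'')^{3/2}$. Moreover, $\psi_0''$ is at least the sum of $(my_{k,i}')^2$ over all $(k,i)$, $0\le i\le N$, with $|my_{k,i}|\le2$. Only links with both ends in this index set contribute to the derivatives of $\psi-\psi_0$, and each index lies in at most two links. Therefore
\[
|\psi''-\psi_0''|\le\tfrac18(2\psi_0''),\qquad|\psi'''-\psi_0'''|\le\tfrac18(2\psi_0'')^{3/2}.
\]
It follows that $\psi''\ge\frac34\psi_0''>0$ in every nonzero direction, and that $|\psi'''|\le4(\psi'')^{3/2}$.

Now let $\varphi=-\ln(B-\psi)$, $\alpha=\psi'/(B-\psi)$ and $\beta=(\psi''/(B-\psi))^{1/2}$. Then $\varphi'=\alpha$ and $\varphi''=\alpha^2+\beta^2$. Since $B-\psi\le B$,
\[
|\varphi'''|=\Big|2\alpha^3+3\alpha\beta^2+\frac{\psi'''}{B-\psi}\Big|\le2(\varphi'')^{3/2}+4\sqrt B\,\beta^3\le6\sqrt B\,(\varphi'')^{3/2}.
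\]
Thus $9B\varphi$ is self-concordant, and $(\varphi')^2\le\varphi''$ gives the parameter $9B$. Finally, $\psi$ tends to $+\infty$ at the boundary of its domain, so $\psi=B$ on the boundary of $\Omega_1$, and $\varphi$ tends to $+\infty$ there.
\end{proof}

\subsection{Proof of Theorem~\ref{t.lower}}

\emph{The instances.} In all cases $\Omega=\Omega_1\times\Ball(8\sqrt K)$ and $x_0=0$. In case A, we take $\Omega_1$ and $\Lambda$ from Lemma~\ref{l.barrier}, set $P=0$, and use
\[
\phi=-9B\ln(B-\psi)-\ln(64K-\|x^3\|^2).
\]
This barrier has parameter $9B+1\le289C_1^2N^2$, and $\nabla\phi(0)=0$.

In cases B, C and D, we take $\Lambda=\sqrt N$, and each link is either hard or soft. A \emph{hard} link imposes the constraints $y_{k,i-1}-1/N\le y_{k,i}\le5$, and $\Omega_1$ is the part of $\Ball(10)$ where all these constraints hold. A \emph{soft} link contributes $300N\,\theta(y_{k,i-1}-y_{k,i}-1/N)$ to a penalty $P$. Here $\theta(t)=t_+^2$ for $t\le20\Lambda$, and $\theta$ follows its tangent beyond that point. The function $P$ is convex, and its gradient is bounded and $2400N^2$-Lipschitz. Since $\|z^k\|^2\le75$, the Cauchy--Schwarz inequality shows that $\Hcal=P+\delta_{\Omega_1}$ satisfies \eqref{f.lock}.

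In each case, one kind of call and certain links are declared \emph{charged}, as listed below.
\begin{center}
\begin{tabular}{c|l|l|l|l}
\hline
Case & Links & Charged links & Charged calls & $N$\\ \hline
A & in $\psi$ & all & barrier & $\lfloor\sqrt\vartheta/(17C_1)\rfloor$\\
B & soft & all & objective & $\lfloor\sqrt{L/\rho}\rfloor$\\
C & hard & all & projection & $\lfloor1/(10\gamma)\rfloor$\\
D & odd $i$ hard, even $i$ soft & hard & projection & $\lfloor\sqrt{L/\rho}\rfloor$\\ \hline
\end{tabular}
\end{center}
Case C is used only when $\gamma\le1/10$. Let $M\ge KN/2$ be the number of charged links.

To allow unbounded queries, let $\Pi$ be the radial map that sends a point of norm $t$ to the point of norm $\int_0^t(1-\sigma(r/R))\,dr$ on the same ray. It is the identity on $\Ball(2R)$ and takes values in $\Ball(3R)$. Also $\|D\Pi\|\le1$ and $\|D^2\Pi\|=O(1/R)$. Choose $R$, depending only on $K$ and $N$, so that $R\ge10+8\sqrt K$ and $\sup\|\nabla(f_0+P)\|\cdot\sup\|D^2\Pi\|\le1$. Set
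\[
f=(f_0+P)\circ\Pi .
\]
There is an absolute constant $C_0\ge1$ such that $f\ge0$, $f(0)\le C_0K$, and $f+\frac{C_0}2\|\cdot\|^2$ is convex. For a suitable such $C_0$, the gradient of $f$ is $C_0$-Lipschitz in cases A and C, and $C_0N^2$-Lipschitz in cases B and D.

\medskip
\emph{A simulated run.} Order the coordinates, and the corresponding random vectors, as
\[
y_{1,0},\dots,y_{1,N},\,s_1,\ \ y_{2,0},\dots,y_{2,N},\,s_2,\ \ \dots,\ s_K .
\]
Number the charged links in this order. For $0\le t<M$, let $\Ecal_t$ be the initial segment that ends with the left end of charged link $t+1$. It never contains $s_K$. Let $f^{[t]}$ and $\phi^{[t]}$ be obtained by replacing all random vectors outside $\Ecal_t$ by zero in \eqref{f.f0}, \eqref{f.psi} and $P$. In cases C and D, let $\Omega^{[t]}\supset\Omega$ be obtained by keeping only the first $t$ hard links.

Take an algorithm that makes at most $Q$ calls, fewer than $M$ of them charged. We simulate it with the following answers.
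\begin{itemize}
\item An objective or barrier call is answered from $f^{[t]}$ or $\phi^{[t]}$, where $t$ counts the charged calls so far, including the present one if it is charged.
\item The $t$th projection call $(x,v)$ reports infeasibility if $x\notin\Omega^{[t]}$. Otherwise let $\bar z=\Pcal_{\Omega^{[t]}}(v)$. The call returns $u=v-\bar z$, together with $z=x+\gamma(\bar z-x)$ in case C and $z=\bar z$ in case D.
\item A barrier call outside $\Ball(R)$ reports infeasibility.
\end{itemize}
The solver of the true instance returns the simulated answer whenever it is a valid answer, and answers exactly otherwise.

Call a coordinate \emph{small} if its absolute value is at most $1/(2m)$, where $m=C_1N$. Consider the event that, in the simulated run:
\begin{itemize}
\item[(a)] for each query point or output $x$ preceded by exactly $t$ charged calls, all coordinates of $\Pi(x)$ outside $\Ecal_t$ are small;
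\item[(b)] for the $t$th projection call, all coordinates of $\bar z$ after the right end of charged link $t$ are small.
\end{itemize}
Fix $t$ and a position in the run, and take the point in question to be zero if that combination does not occur. The point lies in $\Ball(3R)$. It is a function of the random seed and of the vectors that precede those required to be small. Conditionally on these, each later vector is uniform on the unit sphere of a subspace of dimension at least $n_0-K(N+2)$. The corresponding coordinate therefore has second moment at most $9R^2\Lambda^2/(n_0-K(N+2))$. The number of conditions, like $R$, $\Lambda$ and $m$, does not depend on $n_0$. By Markov's inequality and a union bound, the event has probability at least $1/2$ when $n_0$ is large.

\medskip
\emph{On this event, the simulated answers are true answers.} Suppose that $\Ecal_t$ ends inside lock $k$. The coordinates of \eqref{f.f0} outside $\Ecal_t$ are $b_j,s_j$ for $j\ge k$ and $a_j$ for $j>k$. Near a point where they are small, $\sigma(b_j)=\sigma(s_j)=0$ and $U(s_j)$ is constant for $j\ge k$. So $f_0$ is unchanged there when they are replaced by zero. An uncharged link has both ends inside $\Ecal_t$ or both outside, and in the latter case its term vanishes near such a point. This settles the uncharged calls.

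At the $t$th charged call, the coordinates outside $\Ecal_{t-1}$ are small. Every link with an end outside $\Ecal_t$ has both ends outside $\Ecal_{t-1}$. Its term in $\psi$ or $P$ therefore vanishes near the query, both before and after the replacement by zero. The same is true of the terms $h(my_{k,i})-\frac12(my_{k,i})^2$ with $y_{k,i}$ outside $\Ecal_t$. This settles cases A and B. It also shows that, in cases C and D, the query $x$ lies in $\Omega$ if and only if it lies in $\Omega^{[t]}$.

Now let $x\in\Omega$ in case C or D. Then $z\in\Omega^{[t]}$, and we check the omitted links. In case D, hard links share no ends, so by (b) both ends of every omitted link are small at $z$. In case C, the same holds by (a) and (b), except possibly at an end shared by links $t$ and $t+1$. That coordinate is small at $x$ and at most $5$ at $\bar z$. The difference across link $t+1$ at $z$ is thus at most $1/m+5\gamma\le1/N$. In both cases $z\in\Omega$. Since $\Omega\subset\Omega^{[t]}$, we have $\delta^*_\Omega(u)\le\la u,\bar z\ra$, that is, $q(u)\ge\frac12\|\bar z-v\|^2$. Convexity then gives
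\[
p(x)-p(z)\ge\gamma\big(p(x)-\tfrac12\|\bar z-v\|^2\big)\ge\gamma\big(p(x)-q(u)\big),
\]
which is \eqref{f.ratio}.

By induction on the calls, the true run equals the simulated run on the event. Hence, with probability at least $1/2$, the output is infeasible or has $|s_K|\le1$.

\medskip
\emph{Scaling.} Let $\lambda=8C_0\eps/\rho$ and $K=\lfloor\rho\Delta/(64C_0^2\eps^2)\rfloor$. Consider the objective $\hat f(x)=8\eps\lambda f(x/\lambda)$ on $\lambda\Omega$, with the barrier and the solver rescaled accordingly. This instance satisfies Assumption~\ref{ass}(i)--(ii).

Suppose that $\lambda x$ is $\eps$-stationary, and let $\lambda x'=\Pcal_{\lambda\Omega}(\lambda x-\nabla\hat f(\lambda x)/L)$. Then $\|x-x'\|\le\eps/(L\lambda)\le1/8$. By the optimality condition of this projection and the Lipschitz continuity of $\nabla\hat f$, the set $\nabla\hat f(\lambda x')+\mathcal N(x'|\Omega)$ contains a vector of norm at most $2\eps$. Dividing by $8\eps$, we may apply Lemma~\ref{l.stat} at $x'$. Thus $s_K>3$ at $x'$, and so $s_K>2$ at $x$.

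It follows that $M\ge KN/2$ charged calls are necessary. Cases A and B give (i) and (ii). For (iii), use case C when $1/\gamma\ge\max\{10,\sqrt{L/\rho}\}$, and case D otherwise. \hfill$\square$

\section{Inexact Projections onto Polyhedra}\label{s.poly}

In \cite{zhang}, the projection onto the $\ell_1$ ball is reduced to the simplex and then to a sequence of hyperplane projections, with the aim of using only a few per iteration. In this section, we obtain a guarantee of this kind for an arbitrary polyhedron
\[
\Omega=\{x\in\R^n: Ax=b,\ x\ge0\},
\]
where $A$ has full row rank and $x_0>0$ is feasible.

We work in the affine hull of $\Omega$ with the barrier $\phi(x)=-\sum_i\ln x_i$, so that $\vartheta=n$. Gradients are projected onto $\ker A$, using one fixed factorization. With $D=I+\eta\operatorname{diag}(\bar x)^{-2}$, a solve with $I+\eta H$ in Algorithm~\ref{a.proj} becomes
\[
w\longmapsto D^{-1}w-D^{-1}A^T(AD^{-1}A^T)^{-1}AD^{-1}w .
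\]
This is the projection of $D^{-1}w$ onto $\ker A$ in the norm $\|\cdot\|_D$. For the simplex it is a weighted hyperplane projection.

\begin{corollary}
Suppose Assumption~\ref{ass} holds in the affine hull of $\Omega$. Then Algorithm~\ref{a.main} finds an $\eps$-stationary point with $O(\sqrt{L/\rho}\,\Jcal)$ gradients, $O((\sqrt{L/\rho}+\sqrt n)\Jcal)$ projections onto $\ker A$, and $O(\sqrt n\,\Jcal)$ matrix factorizations. The constants do not depend on $A$ or $b$.
\end{corollary}

\begin{proof}
Every pass of Algorithm~\ref{a.proj} ends a projection or makes a barrier call. The matrix $D$ changes only at a barrier call or when $\mu$ is halved. The counts now follow from Theorem~\ref{t.upper}.
\end{proof}

When $\rho\le L/n$, the bound on subspace projections has the same order as the optimal number of gradients. Theorem~\ref{t.lower}(i) concerns barriers given by an oracle, so it does not exclude faster methods for explicit sets such as the simplex.

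\section{Conclusions}\label{s.c}

We have determined the worst-case cost of finding a stationary point of a smooth, weakly convex function on a set with a self-concordant barrier. For small $\eps$ and all $\vartheta$ above an absolute constant, it is of order $\sqrt{L\rho}\,\Delta/\eps^2$ gradient evaluations and $\sqrt\vartheta\,\rho\Delta/\eps^2$ barrier calls. One inexact gradient projection method attains both. The unavoidable projection work is thus governed by the nonconvexity $\rho$ and not by the smoothness $L$. For $\rho=L$, the duality-gap method of \cite{zhang} makes the fewest possible calls to its solver, up to a constant factor.

The results are theoretical. The constants have not been optimized, the method uses $L$, $\rho$ and $\Delta$ as inputs, and we report no experiments. The lower bounds require a large dimension. We also leave open the optimal number of calls to a solver obeying \eqref{f.ratio} when both $\gamma$ and $\rho/L$ are small.

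\end{document}
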